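# A Short Proof of the Optimistic Perturbed-Leader Bound for Discrete Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mhaisen, Sinha, Paschos and Iosifidis showed that an optimistic Follow-the-Perturbed-Leader policy, which stores $C$ out of $N$ files with the help of untrusted predictions, has expected regret at most $3.68\sqrt C\,(\ln(Ne/C))^{1/4}$ times the square root of the total squared $\ell_1$ prediction error, provided that $N\ge 2C$ and $C\ge 11$. We give a short, self-contained proof for the same policy with the same parameters. It needs no smoothed potential, Taylor expansion or Hessian. Instead, it uses the definition of a maximizer, two one-dimensional Gaussian integrals and a difference of squares. The argument covers every $1\le C\le N$ with constant $3.53$, and gives $2.80$ in the original range.

## 1 Introduction

This paper concerns discrete caching with predictions. A cache must commit to a set of whole files before each request, and it may consult a forecast whose quality is unknown. The central result of Mhaisen et al. [16, Thm. 3] is that a randomized policy with linear running time per slot has regret governed by the error of that forecast. Our aim is an elementary proof of this result.

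### 1.1 Motivation

Consider a library of $N$ files and a cache of integer capacity $1\le C\le N$. The feasible cache states form the set
$$
\mathcal X=\Big\{y\in\{0,1\}^N:\ \sum_{i=1}^N y_i\le C\Big\}.
$$
In slot $t$ the policy receives a prediction $\tilde\theta_t$, which is a probability vector over the library, and selects $y_t\in\mathcal X$. It then sees the one-hot request $\theta_t$ and earns $\langle y_t,\theta_t\rangle$. The requests and predictions are arbitrary sequences, fixed in advance. With $\Theta_t=\theta_1+\dots+\theta_t$, the regret is
$$
R_T=\langle y^\star,\Theta_T\rangle-\sum_{t=1}^T\langle y_t,\theta_t\rangle,
\qquad y^\star\in\arg\max_{y\in\mathcal X}\langle y,\Theta_T\rangle .
$$

The policy `OFTPL-Cache` of [16] is an optimistic version of Follow-the-Perturbed-Leader (FTPL). It scores each file by adding its request count, its predicted probability and Gaussian noise, and it stores the best-scoring set. For $N\ge2C$ and $C\ge11$, Theorem 3 of [16] states that
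$$
\mathbb E[R_T]\le 3.68\,\sqrt C\,\Big(\ln\frac{Ne}{C}\Big)^{1/4}\sqrt{\sum_{t=1}^T\|\theta_t-\tilde\theta_t\|_1^2}.\tag{1}
$$

The only proof of (1) that we know is the original one. It expands a Gaussian-smoothed potential to second order and bounds the remainder in two separate ways. It also imports three results: a theorem on differentiating expectations, a formula for the Hessian, and Massart's lemma.

### 1.2 Methodology and Contributions

We compare the cache that the policy selects with the one it would select, under the same noise, if the current prediction were correct. The prediction error enters this comparison twice. It bounds the range of the quantity being compared, and it bounds the distance between the means of the two Gaussian score vectors. Multiplying the two bounds gives the squared error in (1), so no second derivative is needed.

Sec. 3 turns this observation into a complete proof of (1), with a smaller constant and without the conditions $N\ge2C$ and $C\ge11$. Sec. 4 applies the same proof to files of unequal sizes. The individual techniques are classical and are credited in Sec. 2. Our contribution is to combine them into a short proof of this theorem.

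**Notation.** For $w\in\mathbb R^N$, let $M(w)$ be a maximizer of $\langle y,w\rangle$ over $y\in\mathcal X$, with ties broken by any fixed measurable rule. Let $\Phi(w)=\langle M(w),w\rangle$ be the maximum value. We write
$$
d_t=\theta_t-\tilde\theta_t,\qquad \varepsilon_t=\|d_t\|_1,\qquad S_t=\sqrt{\varepsilon_1^2+\dots+\varepsilon_t^2},\qquad K=\sqrt C\,\Big(\ln\frac{Ne}{C}\Big)^{1/4},
$$
with $S_0=0$ and $\Theta_0=0$. Note that $K\ge1$ and that the right side of (1) is $3.68\,KS_T$.

## 2 Background and Related Work

### 2.1 Caching and Learning

Paschos et al. [19] studied caching through regret minimization, and Bhattacharjee et al. [5] applied Gaussian FTPL to whole-file caching. Ben Mazziane et al. [3] obtained bounds for uniform noise, without predictions, from the theorem of Kalai and Vempala [14]. Faticanti and Neglia [10] treated predictions for batched requests, using regularization and fractional caches. The tutorial [13] restates (1) under the same conditions on $N$ and $C$.

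### 2.2 Smoothing and Stability

The proof in [16] follows the smoothing approach of Abernethy et al. [2] and Cohen and Hazan [6]. That approach also underlies the recent analysis of correlated noise by Negrea et al. [17].

We follow the older approach of Kalai and Vempala [14], which combines the *be-the-leader* inequality with the overlap between a noise distribution and its translate. Hutter and Poland [12] developed it for adaptive noise levels. Dwork et al. [9] compared translated Gaussians to analyze FTPL for online PCA, and Abernethy et al. [1] studied such stability arguments in general. Hazan [11] gives a be-the-leader analysis of Gaussian FTPL with a fixed noise level and no predictions. The truncation we use to bound a Gaussian maximum is also classical; see Lai and Robbins [15].

### 2.3 Optimistic Learning

Treating the prediction as an intermediate step in the be-the-leader argument is standard in optimistic learning. See Rakhlin and Sridharan [20] and, for FTPL, Suggala and Netrapalli [21, 22]. The latter results assume a fixed noise distribution, so they do not cover `OFTPL-Cache`, whose noise level depends on the past errors.

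A noise level that lags one slot behind the errors is usually handled by pairing a fine per-slot bound with a crude one. This is done in AdaHedge [8], in scale-free learning [18] and in [16] itself. Our difference-of-squares step is a variant of the AdaHedge calculation.

## 3 Optimistic Perturbations without Smoothing (`OFTPL-Cache`)

Algorithm 1 is the policy of [16, Alg. 2], with the update rule applied from the first slot on. We comment on the first slot after the proof.

> **Algorithm 1: `OFTPL-Cache`**
>
> 1. Set $\beta=1.3/K$ and draw $\gamma\sim\mathcal N(0,I_N)$.
> 2. For $t=1,2,\dots$:
>    - Receive $\tilde\theta_t$ and set $\eta_t=\beta S_{t-1}$.
>    - Store $y_t=M(\Theta_{t-1}+\tilde\theta_t+\eta_t\gamma)$.
>    - Observe $\theta_t$, and update $\Theta_t$ and $S_t$.

**Theorem 1.** *For all $1\le C\le N$, every horizon $T$, and all sequences of requests and predictions, Algorithm 1 satisfies*
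$$
\mathbb E[R_T]\ \le\ (2.53K+1)\,S_T\ \le\ 3.53\,\sqrt C\,\Big(\ln\frac{Ne}{C}\Big)^{1/4}\sqrt{\sum_{t=1}^T\|\theta_t-\tilde\theta_t\|_1^2}.
$$

*Proof.* Define the scores before and after the request is revealed,
$$
u_t=\Theta_{t-1}+\tilde\theta_t+\eta_t\gamma,\qquad v_t=\Theta_t+\eta_t\gamma=u_t+d_t ,
$$
and put $\eta_0=0$ and $v_0=0$. Then $y_t=M(u_t)$, and the sequence $\eta_t$ is deterministic and nondecreasing.

*Step 1: be the leader.* For any vectors $w,w'$ we have $\Phi(w)\ge\langle M(w'),w\rangle$, and hence $\Phi(w')-\Phi(w)\le\langle M(w'),w'-w\rangle$. Applying this to the moves $v_{t-1}\to u_t$ and $u_t\to v_t$ gives
$$
\begin{aligned}
\Phi(v_t)-\Phi(v_{t-1})
&\le\big\langle y_t,\ \tilde\theta_t+(\eta_t-\eta_{t-1})\gamma\big\rangle+\langle M(v_t),d_t\rangle\\
&\overset{(a)}{\le}\langle y_t,\theta_t\rangle+(\eta_t-\eta_{t-1})\,\Phi(\gamma)+\langle M(v_t)-M(u_t),d_t\rangle ,
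\end{aligned}
$$
where $(a)$ uses $\tilde\theta_t=\theta_t-d_t$ and $\langle y_t,\gamma\rangle\le\Phi(\gamma)$. Sum over $t$ and take expectations. Since $\mathbb E\,\Phi(v_T)\ge\mathbb E\langle y^\star,v_T\rangle=\langle y^\star,\Theta_T\rangle$, we obtain
$$
\mathbb E[R_T]\le\eta_T\,\mathbb E\,\Phi(\gamma)+\sum_{t=1}^T g_t,
\qquad\text{where }\ g_t=\mathbb E\langle M(v_t)-M(u_t),d_t\rangle .\tag{2}
$$

*Step 2: compare two Gaussians.* We claim that
$$
g_t\le\varepsilon_t\qquad\text{and}\qquad \eta_t\,g_t\le\frac{\varepsilon_t^2}{\sqrt{2\pi}} .\tag{3}
$$
Let $h(w)=\langle M(w),d_t\rangle$, so that $g_t=\mathbb E\,h(v_t)-\mathbb E\,h(u_t)$. Because $\mathcal X\subseteq[0,1]^N$, any two values of $h$ differ by at most $\varepsilon_t$. This proves the first inequality.

The second is trivial if $\eta_t=0$ or $d_t=0$. Otherwise, let $p$ and $q$ be the densities of $u_t$ and $v_t$, and put
$$
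Z=\frac{\langle\gamma,d_t\rangle}{\|d_t\|_2}\sim\mathcal N(0,1),\qquad r=\frac{\|d_t\|_2}{2\eta_t}.
$$
The set $\{q>p\}$ is the half-space of points closer to $\mathbb E v_t$ than to $\mathbb E u_t$. It contains $v_t$ exactly when $Z>-r$, and it contains $u_t$ exactly when $Z>r$. Therefore
$$
g_t=\int(h-\inf h)(q-p)\ \le\ \varepsilon_t\int_{\{q>p\}}(q-p)\ =\ \varepsilon_t\Pr(-r<Z\le r)\ \le\ \frac{2r\,\varepsilon_t}{\sqrt{2\pi}} .
$$
Since $2r\eta_t=\|d_t\|_2\le\varepsilon_t$, the claim follows.

*Step 3: telescope.* Let $A=1+\sqrt{2/\pi}\,/\beta$. If $g_t>0$, then $S_t\ge\varepsilon_t>0$ and
$$
(S_t+S_{t-1})\,g_t\overset{(b)}{\le}(2S_{t-1}+\varepsilon_t)\,g_t\overset{(c)}{\le}A\,\varepsilon_t^2=A\,(S_t^2-S_{t-1}^2),
$$
where $(b)$ uses $S_t\le S_{t-1}+\varepsilon_t$, and $(c)$ is (3) with $S_{t-1}=\eta_t/\beta$. Thus $g_t\le A(S_t-S_{t-1})$, which also holds when $g_t\le0$. Summing over $t$ gives
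$$
\sum_{t=1}^Tg_t\le A\,S_T.\tag{4}
$$

*Step 4: bound the noise.* For $\lambda\ge0$ and $y\in\mathcal X$, we have $y_i\gamma_i\le\lambda y_i+\gamma_i\mathbf 1\{\gamma_i>\lambda\}$. Sum over $i$, maximize over $y$ and take expectations. With $\lambda=\sqrt{2\ln(N/C)}$, this gives
$$
\mathbb E\,\Phi(\gamma)\le C\lambda+\frac{Ne^{-\lambda^2/2}}{\sqrt{2\pi}}
=C\Big(\sqrt{2\ln\tfrac NC}+\tfrac1{\sqrt{2\pi}}\Big)
\overset{(d)}{\le}C\sqrt{2+\tfrac1{2\pi}}\,\sqrt{\ln\tfrac NC+1}\ \le\ 1.47K^2,\tag{5}
$$
where $(d)$ is the Cauchy–Schwarz inequality.

Finally, insert (4), (5) and $\eta_T\le\beta S_T$ into (2):
$$
\mathbb E[R_T]\le\Big(1.3\cdot1.47\,K+\frac{\sqrt{2/\pi}}{1.3}\,K+1\Big)S_T\le(2.53K+1)\,S_T .
$$
The second inequality of the theorem follows from $K\ge1$. $\qquad\blacksquare$

**Discussion.** Theorem 1 implies (1). When $N\ge2C$ and $C\ge11$ we have $K\ge3.78$, so the bound is at most $2.80\,KS_T$. In [16], the condition $C\ge11$ ensures that $\beta\le1/\sqrt{2\pi}$, which is used to merge the two per-slot estimates. Step 3 works for every $\beta>0$. Appendix A.1 compares the two proofs part by part.

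*The first slot.* The pseudocode in [16] initializes $y_1$ as a minimizer of $\langle y,\theta_1\rangle$. This appears to be a misprint. The request $\theta_1$ is not yet known, and for $T=1$ with a correct prediction this choice has regret $1$ while (1) gives $0$. The proof in [16] uses the general update at $t=1$, as Algorithm 1 does. Any other choice of $y_1$ adds at most $1$ to the regret. Since $(3.68-2.80)K>3$ in the original range, (1) holds there for every initialization as soon as $S_T\ge1/3$.

*Other decision sets and rewards.* The proof never uses that $\theta_t$ is one-hot, that $\tilde\theta_t$ is a probability vector, or that the decisions are binary. It holds unchanged for all $\theta_t,\tilde\theta_t\in\mathbb R^N$, every real $C\in[1,N]$, and every nonempty compact decision set contained in $\{y\in[0,1]^N:\sum_iy_i\le C\}$. In particular, it covers weighted and batched requests.

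*Adaptive adversaries.* Theorem 1 says that the averaged decisions $\bar y_t=\mathbb E_\gamma M(\Theta_{t-1}+\tilde\theta_t+\eta_t\gamma)$ obey the regret bound on every input sequence. Suppose the inputs may depend on earlier cache states and, as suggested in [16], each slot uses fresh noise that is independent of the past and of $(\theta_t,\tilde\theta_t)$. Then $\mathbb E\langle y_t,\theta_t\rangle=\mathbb E\langle\bar y_t,\theta_t\rangle$, and hence $\mathbb E[R_T]\le(2.53K+1)\,\mathbb E[S_T]$.

## 4 Files of Unequal Sizes (`OFTPL-UneqCache`)

Because the proof allows fractional decisions, it also applies to [16, Alg. 3]. Let file $i$ have size $s_i$, and suppose that the library does not fit in the cache, so $\sum_is_i>C$. The feasible set is now
$$
\mathcal X_s=\Big\{y\in\{0,1\}^N:\ \sum_is_iy_i\le C\Big\}.
$$

In slot $t$, the policy forms the scores $w=\Theta_{t-1}+\tilde\theta_t+\eta_t\gamma$ as in Algorithm 1. Following Dantzig [7], it relabels the files in nonincreasing order of $w_i/s_i$ and finds the first index $k$ with $s_1+\dots+s_k>C$. An independent fair coin then decides whether to store $\{1,\dots,k-1\}$ or $\{k\}$. The next result is proved in Appendix A.2.

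**Theorem 2.** *If $1\le s_i\le C\le N$ for all $i$, then for every horizon $T$ this policy satisfies*
$$
\frac12\max_{y\in\mathcal X_s}\langle y,\Theta_T\rangle-\mathbb E\sum_{t=1}^T\langle y_t,\theta_t\rangle\ \le\ 1.77\,KS_T .
$$

**Discussion.** Theorem 4 of [16] states this $\tfrac12$-regret bound with constant $1.84$. It does not list the conditions $s_i\ge1$ and $C\le N$, which we use in order to apply (5).

## 5 Conclusions

The optimistic FTPL bound for discrete caching follows from the be-the-leader inequality and the overlap of two translated Gaussians. This route keeps the policy and its tuning, lowers the constant, and covers every cache size. The capacity constraint is used only in Step 4, so extending the result to another decision set in the unit cube requires only an estimate of $\mathbb E\,\Phi(\gamma)$.

## References

[1] J. Abernethy, Y. H. Jung, C. Lee, A. McMillan, and A. Tewari. 2019. Online Learning via the Differential Privacy Lens. In *Proc. of NeurIPS*.

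[2] J. Abernethy, C. Lee, A. Sinha, and A. Tewari. 2014. Online Linear Optimization via Smoothing. In *Proc. of COLT*.

[3] Y. Ben Mazziane, F. Faticanti, G. Neglia, and S. Alouf. 2023. No-Regret Caching with Noisy Request Estimates. arXiv:2309.02055.

[4] D. P. Bertsekas. 1973. Stochastic Optimization Problems with Nondifferentiable Cost Functionals. *J. Optim. Theory Appl.* 12(2), 218–231.

[5] R. Bhattacharjee, S. Banerjee, and A. Sinha. 2020. Fundamental Limits on the Regret of Online Network-Caching. *Proc. ACM Meas. Anal. Comput. Syst.* 4(2).

[6] A. Cohen and T. Hazan. 2015. Following the Perturbed Leader for Online Structured Learning. In *Proc. of ICML*.

[7] G. B. Dantzig. 1957. Discrete-Variable Extremum Problems. *Operations Research* 5(2), 266–277.

[8] S. de Rooij, T. van Erven, P. D. Grünwald, and W. M. Koolen. 2014. Follow the Leader If You Can, Hedge If You Must. *J. Mach. Learn. Res.* 15, 1281–1316.

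[9] C. Dwork, K. Talwar, A. Thakurta, and L. Zhang. 2014. Analyze Gauss: Optimal Bounds for Privacy-Preserving Principal Component Analysis. In *Proc. of STOC*.

[10] F. Faticanti and G. Neglia. 2023. Optimistic Online Caching for Batched Requests. arXiv:2310.01309.

[11] E. Hazan. Introduction to Online Convex Optimization. arXiv:1909.05207, revised version.

[12] M. Hutter and J. Poland. 2005. Adaptive Online Prediction by Following the Perturbed Leader. *J. Mach. Learn. Res.* 6, 639–660.

[13] G. Iosifidis, N. Mhaisen, and D. J. Leith. 2025. Optimistic Learning for Communication Networks. arXiv:2504.03499.

[14] A. Kalai and S. Vempala. 2005. Efficient Algorithms for Online Decision Problems. *J. Comput. System Sci.* 71(3), 291–307.

[15] T. L. Lai and H. Robbins. 1976. Maximally Dependent Random Variables. *Proc. Natl. Acad. Sci. USA* 73(2), 286–288.

[16] N. Mhaisen, A. Sinha, G. Paschos, and G. Iosifidis. 2022. Optimistic No-regret Algorithms for Discrete Caching. *Proc. ACM Meas. Anal. Comput. Syst.* 6(3). arXiv:2208.06414.

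[17] J. Negrea, A. Terenin, and G. Farina. Anisotropic Gaussian Follow-the-Perturbed-Leader for Structured Online Learning. arXiv:2612.49037.

[18] F. Orabona and D. Pál. 2018. Scale-Free Online Learning. *Theoret. Comput. Sci.* 716, 50–69.

[19] G. S. Paschos, A. Destounis, and G. Iosifidis. 2020. Online Convex Optimization for Caching Networks. *IEEE/ACM Trans. Networking* 28(2), 625–638.

[20] A. Rakhlin and K. Sridharan. 2013. Online Learning with Predictable Sequences. In *Proc. of COLT*.

[21] A. S. Suggala and P. Netrapalli. 2020. Follow the Perturbed Leader: Optimism and Fast Parallel Algorithms for Smooth Minimax Games. In *Proc. of NeurIPS*.

[22] A. S. Suggala and P. Netrapalli. 2020. Online Non-Convex Learning: Following the Perturbed Leader is Optimal. In *Proc. of ALT*.

## A Appendix

### A.1 Comparison with the Original Proof

| Part | Proof of [16, Thm. 3] | Proof of Theorem 1 |
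|---|---|---|
| Regret decomposition | Smoothed potential, differentiation under the expectation [4], convexity, second-order Taylor expansion | Definition of a maximizer |
| Per-slot bound of order $\varepsilon_t^2/\eta_t$ | Hessian formula from [6], entrywise estimates | Gaussian probability of an interval |
| Per-slot bound of order $\varepsilon_t$ | Second estimate of the Taylor remainder | Range of $h$ |
| Sum over slots | Inequality for a minimum of fractions, integral comparison | Difference of squares |
| Cost of the noise | Massart's lemma, binomial estimate | Truncation at one threshold |
| Range | $N\ge2C$ and $C\ge11$ | $1\le C\le N$ |
| Constant | $3.68$ | $3.53$, and $2.80$ in the range of [16] |

### A.2 Proof of Theorem 2

Let $\mathcal Y=\{y\in[0,1]^N:\sum_is_iy_i=C\}$. Since $s_i\ge1$, every $y\in\mathcal Y$ satisfies $\sum_iy_i\le C$.

Fix a slot, with scores $w$, ordering and index $k$ as in Sec. 4. Let $\hat y\in\mathcal Y$ equal $1$ before position $k$, equal $(C-\sum_{i<k}s_i)/s_k$ at position $k$, and vanish afterwards. With $\rho=w_k/s_k$, every $y\in\mathcal Y$ satisfies
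$$
\langle\hat y-y,w\rangle=\sum_i(\hat y_i-y_i)(w_i-\rho s_i)\ge0 .
$$
Indeed, both factors are nonnegative for $i<k$, both are nonpositive for $i>k$, and the term $i=k$ is zero. Hence the vectors $\hat y_t$ obtained in this way are the decisions of Algorithm 1 on the set $\mathcal Y$. Theorem 1, applied to this set, gives
$$
\max_{y\in\mathcal Y}\langle y,\Theta_T\rangle-\mathbb E\sum_{t=1}^T\langle\hat y_t,\theta_t\rangle\le3.53\,KS_T.\tag{6}
$$

Because $\sum_is_i>C$, every point of $\mathcal X_s$ can be increased coordinatewise to a point of $\mathcal Y$. As $\Theta_T\ge0$, the maximum over $\mathcal Y$ is at least the maximum over $\mathcal X_s$.

Both outcomes of the coin are feasible, and each file in the support of $\hat y_t$ is stored with probability $1/2$. As $\theta_t\ge0$, it follows that $\mathbb E\langle y_t,\theta_t\rangle\ge\frac12\mathbb E\langle\hat y_t,\theta_t\rangle$. Dividing (6) by two completes the proof. $\qquad\blacksquare$
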